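\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Inf}{\mathcal{I}}
\newcommand{\Rate}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{The Bit Cost of Gaussianity in\\ Stochastic Event-Triggered Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic event triggers keep the controller's posterior exactly Gaussian, but their packets carry real numbers. This paper determines what that property costs in output-feedback LQG control when messages are discrete. No informative finite alphabet preserves it, and the usual exponential trigger must be damped. For countable alphabets, we find the least entropy rate at a given finite-horizon cost up to an additive logarithmic term. It is obtained by adding a trace term, of up to half a nat per dimension, to the sequential rate-distortion objective. For an unstable plant with data-rate limit $h>0$, the least average cost at rate $h+\eps$ lies between $e^{(1-o(1))h/\eps}$ and $e^{(2+o(1))h/\eps}$ as $\eps\to0$. The smaller exponent is attained in the limit of many identical scalar loops encoded jointly. The lower bounds allow any controller and shared randomness. They assume exact Gaussianity given all of the controller's information.
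\end{abstract}

\section{Introduction}\label{sec:intro}

An event-triggered sensor saves communication by staying silent when it has little to report. Silence is itself informative, however, and conditioning on it usually destroys the Gaussian structure on which linear-quadratic-Gaussian (LQG) analysis rests. The stochastic trigger of Han et al.~\cite{Han} avoids this difficulty. Demirel, Leong, Gupta and Quevedo~\cite{DLGQ} use a version that is silent with probability $\exp(-\lambda|e_k|^2)$, where $e_k$ is the difference between the sensor's estimate and the controller's prediction. The posterior then stays Gaussian, and they obtain closed forms for the packet rate and the optimal control cost.

Each packet in~\cite{DLGQ} contains a real vector. A natural improvement would be to send finitely many bits and keep the exact Gaussian posterior. Ordinary quantizers do not achieve this. They lead to particle filters~\cite{SH} or to recursions on densities, also when silence is one of the symbols~\cite{Khina}. Gaussianity is known to be incompatible with event triggering under packet drops~\cite{Kung}. We are not aware of an earlier encoder that preserves it with informative discrete messages, or of a bound on what such an encoder must pay.

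Without the Gaussianity requirement, the trade-off between bits and cost is well developed. Stabilization needs the rate $h$, the sum of the logarithms of the moduli of the unstable eigenvalues~\cite{NE}. A prescribed cost needs at least a minimum directed information~\cite{SDO}, which for LQG control reduces to a Gaussian sequential rate-distortion problem~\cite{TEM}. Dithered and lattice quantizers come close to this bound~\cite{TJOSS,KH}, and Atay, Chandrasekaran and Kostina~\cite{ACK} recently attained it up to an additive logarithm. The same bound is the best one previously available for encoders that preserve Gaussianity. We show that for these encoders it misses a term that can be linear in the dimension, and we identify that term.

The closest techniques come from exact common information~\cite{KLE,LE17,YT}, where a law is written as a low-entropy mixture of product measures. We borrow from that work the strategy of splitting off a pointwise dominated mixture and treating the small remainder separately. Li and El Gamal~\cite{LE17} use geometrically shrinking scales. Yu and Tan~\cite{YT} show that exactness is governed by maximal density ratios, and give upper and lower bounds for Gaussian sources that do not meet. Poisson codebooks are familiar from~\cite{LE18}. In our problem every component must be Gaussian, so components cannot be truncated to cells or typical sets. Matching the lower bound also takes a further idea, which is to add one scalar measurement along each codeword.

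{\it Contributions.}
Under the standard controllability and observability assumptions, with a steady-state filter at the sensor, we prove the following.
\begin{itemize}
\item[1)] The trigger of~\cite{DLGQ} cannot be combined with discrete packets that preserve Gaussianity. This becomes possible, with finite entropy, once its probability of silence is multiplied by any $q\in(0,1)$. The alphabet must be infinite.
\item[2)] We find the least entropy of one message with Gaussian posteriors, and the least entropy rate of the closed loop at a given finite-horizon cost. Both are determined up to an additive term logarithmic in the dimension and the rate.
\item[3)] If $h>0$, preserving Gaussianity at rate $h+\eps$ forces a cost exponential in $h/\eps$. We determine the exponent within a factor of two for every such plant, and exactly in the limit of many identical scalar loops.
\end{itemize}

{\it Outline.}
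Section~\ref{sec:problem} sets up the loop, and Section~\ref{sec:main} states the results. Section~\ref{sec:example} compares the lower bound with an ordinary quantizer on a scalar plant. Section~\ref{sec:concl} discusses the scope of the results. All proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}

{\it Control architecture.}
The loop is that of~\cite{DLGQ}, except that the link from the sensor to the controller carries discrete symbols. It has no delay or loss. Logarithms are natural, and $H$ denotes entropy in nats.

{\it Process model.}
The plant is
\begin{equation*}
x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,
\end{equation*}
with $x_k\in\mathbb{R}^n$. The noises are white, zero-mean and Gaussian, with covariances $W\succeq0$ and $V\succ0$. They are independent of each other and of $x_0$. The cost weights are $Q\succeq0$ and $R\succ0$. The next assumption holds throughout.

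\begin{assumption}
The pairs $(A,B)$ and $(A,W^{1/2})$ are controllable, and $(A,C)$ and $(A,Q^{1/2})$ are observable. Also $x_0\sim\mathcal N(0,P^s)$, where $P^s$ is the steady-state prediction covariance of the Kalman filter.
\end{assumption}

{\it Sensor and encoder.}
At time $k$ the sensor sends a symbol $m_k\in\{0,1,2,\dots\}$, where $0$ may stand for silence. The symbol may depend on $y_0,\dots,y_k$, on private randomness, and on a seed $\zeta$ shared with the controller. Both sources of randomness are independent of $x_0$ and the noises. The input $u_k$ is a function of
\begin{equation*}
\Inf_k=\{\zeta,m_0,\dots,m_k\}.
\end{equation*}
A \emph{policy} consists of an encoder and a controller.

The sensor can reproduce the inputs, and its Kalman estimate $\xi_k$ of $x_k$ obeys
\begin{equation}\label{eq:xi}
\xi_0=\eta_0,\qquad \xi_k=A\xi_{k-1}+Bu_{k-1}+\eta_k .
\end{equation}
Here $\eta_k\sim\mathcal N(0,\Pi)$, with $\Pi=P^sC^\top(CP^sC^\top+V)^{-1}CP^s$, is independent of everything that either side knows at time $k-1$. The error $x_k-\xi_k\sim\mathcal N(0,F)$, with $F=P^s-\Pi$, is independent of everything that either side knows at time $k$; see~\cite{DLGQ,Astrom}.

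\begin{definition}[Gaussianity preservation]
A countably valued random variable $m$ is a \emph{Gaussian message} for a Gaussian vector $X$ if the law of $X$ given $m$ is almost surely Gaussian. A policy \emph{preserves Gaussianity} if, for every $k$, the law of $x_k$ given $\Inf_k$ is almost surely Gaussian.
\end{definition}

Dividing characteristic functions shows that $x_k$ may be replaced by $\xi_k$ in this definition. The covariances $P_k=\Cov(\xi_k\mid\Inf_{k-1})$ and $\Sigma_k=\Cov(\xi_k\mid\Inf_k)$ may be random and singular. They satisfy
\begin{equation}\label{eq:pred}
P_0=\Pi,\qquad P_{k+1}=A\Sigma_kA^\top+\Pi .
\end{equation}

{\it Communication and performance criteria.}
Over a horizon $N$, the rate and the cost are
\begin{align*}
\Rate_N&=\frac1N\sum_{k=0}^{N-1}H(m_k\mid\Inf_{k-1}),\\
J_N&=\E\Big[x_N^\top Sx_N+\sum_{k=0}^{N-1}\big(x_k^\top Qx_k+u_k^\top Ru_k\big)\Big],
\end{align*}
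where $S$ is the stabilizing solution of the control Riccati equation. Put $\tilde R=B^\top SB+R$, $L=\tilde R^{-1}B^\top SA$ and $M=L^\top\tilde RL$. For any policy of finite cost, completion of squares~\cite{Astrom} gives
\begin{align}
J_N-J_N^0&=\sum_{k=0}^{N-1}\E\big[(u_k+L\xi_k)^\top\tilde R(u_k+L\xi_k)\big]\nonumber\\
&\geq\sum_{k=0}^{N-1}\E\Tr(M\Sigma_k),\label{eq:cost}
\end{align}
where $J_N^0=\Tr(SP^s)+N\Tr(SW+MF)$. Equality holds for the certainty-equivalent input $u_k=-L\,\E[\xi_k\mid\Inf_k]$.

\begin{remark}
Suppose that packets are sent in an expected fraction $\bar\sigma$ of the steps, and that they are prefix-free words of mean length $b$ bits. Then $\Rate_N\leq H_2(\bar\sigma)+\bar\sigma b\log2$, where $H_2$ is the binary entropy function. Lower bounds on $\Rate_N$ therefore constrain the packet rate and the packet length jointly, even though silence is free.
\end{remark}

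\section{Main Results}\label{sec:main}

We begin with the trigger itself. We then find the price of a single Gaussian message, and use it to treat the closed loop over finite and infinite horizons.

\begin{lemma}[Triggers with discrete packets]\label{lem:trigger}
Let $X\sim\mathcal N(0,P)$ with $P\neq0$, and let $\lambda>0$.
\begin{itemize}
\item[(a)] A Gaussian message with finitely many values is independent of $X$.
\item[(b)] No Gaussian message has $\Prob(m=0\mid X)=e^{-\lambda|X|^2}$.
\item[(c)] For all $q\in(0,1)$ and $\delta>0$, some Gaussian message of finite entropy has $\Prob(m=0\mid X)=qe^{-\lambda|X|^2}$, and $\Cov(X\mid m)\preceq\delta P$ whenever $m\neq0$.
\end{itemize}
\end{lemma}

\begin{definition}[Update and its price]
For $P,\Lambda\succeq0$, let
\begin{align*}
\Psi(P,\Lambda)&=(I+P\Lambda)^{-1}P,\\
i(P,\Lambda)&=\tfrac12\log\det(I+P\Lambda),\\
g(P,\Lambda)&=i(P,\Lambda)+\tfrac12\Tr\big(\Lambda\Psi(P,\Lambda)\big).
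\end{align*}
\end{definition}

The matrix $\Psi$ is the Kalman update for a measurement with information matrix $\Lambda$, and $i$ is the mutual information of that measurement. If $s_j$ are the eigenvalues of $\Lambda^{1/2}P\Lambda^{1/2}$, then
\begin{equation}\label{eq:eig}
i=\frac12\sum_j\log(1+s_j),\qquad g-i=\frac12\sum_j\frac{s_j}{1+s_j}.
\end{equation}
Thus $i$ and $g$, like $\Psi$, are nondecreasing in $P$. Both parts of $g$ have a meaning in~\cite{DLGQ}. For $\Lambda=2\lambda I$, the trigger is silent with probability $e^{-i}$, and $g-i$ is $\lambda$ times the mean-square error given silence.

\begin{theorem}[One message]\label{thm:one}
Let $X$ be Gaussian with covariance $P$.
\begin{itemize}
\item[(a)] For every Gaussian message $m$ there are $\Lambda_m\succeq0$ with $\Cov(X\mid m)=\Psi(P,\Lambda_m)$, and
\begin{equation*}
H(m)\geq\E\,g(P,\Lambda_m).
\end{equation*}
\item[(b)] Let $\Lambda\succeq0$, $r=\rank(P\Lambda)$, $i=i(P,\Lambda)$ and $g=g(P,\Lambda)$. Some Gaussian message has $\Cov(X\mid m)\preceq\Psi(P,\Lambda)$ for every $m$, and
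\begin{equation}\label{eq:ach}
H(m)\leq\min\big\{i+r,\;g+8\log(1+r+i)+16\big\}.
\end{equation}
\end{itemize}
\end{theorem}

For instance, consider reducing the covariance of a standard Gaussian vector from $I$ to $tI$, with $t\in(0,1)$ fixed. As the dimension grows, the least entropy per coordinate tends to
\begin{equation*}
\tfrac12\log(1/t)+\tfrac12(1-t).
\end{equation*}
The first term is Shannon's rate-distortion function. Gaussianity doubles the rate as $t\to1$. As $t\to0$, it multiplies the distortion at a given rate by $e$.

We turn to the closed loop. A \emph{plan} is a deterministic sequence $\Lambda_0,\dots,\Lambda_{N-1}\succeq0$. It generates covariances through~\eqref{eq:pred} and $\Sigma_k=\Psi(P_k,\Lambda_k)$, and hence a pair
\begin{equation}\label{eq:pair}
\Big(\frac1N\sum_{k=0}^{N-1}g(P_k,\Lambda_k),\;\frac1N\sum_{k=0}^{N-1}\Tr(M\Sigma_k)\Big).
\end{equation}
Let $\Gamma_N(D)$ be the infimum of the first coordinate over all convex combinations of such pairs whose second coordinate is at most $D$. Define $\Phi_N(D)$ in the same way with $i$ in place of $g$. This is the sequential rate-distortion problem behind the directed-information bound~\cite{TEM}. Finally, let $\Rate_N^*(D)$ be the infimum of $\Rate_N$ over Gaussianity-preserving policies with $J_N\leq J_N^0+ND$.

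\begin{theorem}[Rate and control performance]\label{thm:loop}
For all $N\geq1$ and $D>0$,
\begin{equation*}
0\leq\Rate_N^*(D)-\Gamma_N(D)\leq8\log\big(1+n+\Gamma_N(D)\big)+16,
\end{equation*}
and $\Rate_N^*(D)\leq\Phi_N(D)+n$. If $M\Pi$ has rank $r_0\geq1$ and least positive eigenvalue $\mu_0$, then
\begin{equation}\label{eq:gap}
\Gamma_N(D)\geq\Phi_N(D)+\frac{r_0}{2}-\frac{D}{2\mu_0}.
\end{equation}
\end{theorem}

For a plant of small dimension, the logarithmic term hides the difference between $\Gamma_N$ and $\Phi_N$. The next theorem shows that the trace term is nevertheless decisive at low rates. For the infinite horizon, put
\begin{equation*}
\Rate_\infty=\limsup_{N\to\infty}\Rate_N,\qquad J_\infty=\limsup_{N\to\infty}J_N/N .
\end{equation*}
Let $h=\sum_j\max\{0,\log|\lambda_j(A)|\}$. Let $J^*(\eps)$ be the infimum of $J_\infty$ over Gaussianity-preserving policies with $\Rate_\infty\leq h+\eps$.

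\begin{theorem}[Performance near the data-rate limit]\label{thm:limit}
Suppose that $h>0$.
\begin{itemize}
\item[(a)] There is a constant $c>0$, depending only on the plant and the weights, such that
\begin{equation*}
1+J^*(\eps)\geq c\,\eps\,e^{h/\eps}\quad\text{for }0<\eps\leq h/2 .
\end{equation*}
\item[(b)] As $\eps\to0$, $J^*(\eps)\leq e^{(2+o(1))h/\eps}$.
\item[(c)] Let $J_n^*$ denote $J^*$ for $n$ independent copies of one scalar loop with pole $a$, $|a|>1$, encoded jointly. The lower and upper limits of $J_n^*(n\eps)/n$ as $n\to\infty$ are both $\exp\big((1+o(1))\log|a|/\eps\big)$ as $\eps\to0$.
\end{itemize}
\end{theorem}

\begin{remark}
The mechanism can be read from~\eqref{eq:eig}. A weak update costs about twice its information, whereas a strong one costs only half a nat extra per direction. An encoder with little spare rate must therefore deliver its information in rare, large updates. Between them the unstable modes grow exponentially.
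\end{remark}

\section{Numerical Example}\label{sec:example}

Take $A=3$, $B=C=W=Q=1$ and $V=R=10/9$. Then $P^s=S=10$, $F=1$, $\Pi=9$, $M=81$ and $h=\log3$. With unlimited communication the average cost is $91$. We apply inequality~\eqref{eq:explicit} of the Appendix, in which $G=9/8$. Together with~\eqref{eq:pred} and~\eqref{eq:cost}, it gives
\begin{equation}\label{eq:exlow}
J^*(\eps)\geq10+\tfrac{81}{4}\,\eps\,e^{h/\eps-2},\qquad 0<\eps\leq h/2 .
\end{equation}

For comparison, consider a standard predictive quantizer with step $\Delta$, which does not preserve Gaussianity. Let $\hat\xi_{-1}$ be a shared uniform variable on $[-\Delta/2,\Delta/2]$, and put $\xi_{-1}=u_{-1}=0$. Let $m_k$ be the integer nearest to $(\xi_k-3\hat\xi_{k-1}-u_{k-1})/\Delta$, and set
\begin{equation*}
\hat\xi_k=3\hat\xi_{k-1}+u_{k-1}+\Delta m_k,\qquad u_k=-L\hat\xi_k .
\end{equation*}
The error $d_k=\xi_k-\hat\xi_k$ equals $3d_{k-1}+\eta_k$ modulo $\Delta$, so it remains uniform. By~\eqref{eq:cost}, $J_\infty=91+81\Delta^2/12$.

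The integer nearest to $3d_{k-1}/\Delta$ lies in $\{-1,0,1\}$, and its mean distance from $m_k$ is $\E|\eta_k|/\Delta\leq\beta:=2.4/\Delta$. Hence $\max\{|m_k|-1,0\}$ has mean at most $\beta$. Given this variable, $m_k$ has at most three values. The geometric law maximizes entropy for a given mean, so
\begin{equation*}
\Rate_\infty\leq\log3+(1+\beta)\log(1+\beta)-\beta\log\beta .
\end{equation*}
Thus $\Delta=\eps^{-2}$ meets the rate $h+\eps$ for small $\eps$, at a cost polynomial in $1/\eps$. The exponential growth in~\eqref{eq:exlow} is therefore caused by the Gaussianity requirement. Table~\ref{tab:ex} evaluates these formulas.

\begin{table}[t]
\centering
\caption{Average cost at rate at most $h+\eps$}\label{tab:ex}
\begin{tabular}{cccc}
\hline
$\eps/h$ & Preserving Gaussianity & Uniform quantizer & $\Delta$\\
\hline
$5\%$ & $\geq7\times10^{7}$ & $\leq6.1\times10^{5}$ & $300$\\
$2\%$ & $\geq3\times10^{20}$ & $\leq4.4\times10^{6}$ & $800$\\
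$1\%$ & $\geq8\times10^{41}$ & $\leq2.8\times10^{7}$ & $2000$\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Discussions}\label{sec:concl}

The exact Gaussian posterior of stochastic event-triggered control can be kept on a digital link. Doing so requires an infinite alphabet and, up to a logarithmic term, replaces the mutual information $i$ by the larger price $g$. The surcharge is at most one nat per dimension and step, but it makes the cost exponentially large near the data-rate limit.

The lower bounds concern exact Gaussianity given the whole information set. They do not apply to approximately Gaussian posteriors, or to schemes that look Gaussian only after the controller discards part of its information, such as the seed. For a fixed plant, the constant between $1$ and $2$ in Theorem~\ref{thm:limit} remains undetermined. The encoder behind the first bound in~\eqref{eq:ach} is constructed explicitly. The second is obtained by random selection, and we make no claim about its complexity or that of computing $\Gamma_N$.

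\section{Appendix: Proofs}

We write $\gamma(\mu,T)$ for a Gaussian law and for its density, and $\gamma_v=\gamma(0,vI)$. Other symbols introduced inside a proof are local to it.

Factor $P=UU^\top$ with $U$ of full column rank, so that $X=\E X+UX'$ with $X'\sim\gamma_1$. With $T=(I+U^\top\Lambda U)^{-1}$,
\begin{equation}\label{eq:white}
\begin{gathered}
\Psi=UTU^\top,\qquad i=\tfrac12\log\det T^{-1},\\
g=i+\tfrac12\Tr(I-T).
\end{gathered}
\end{equation}
Every $T$ with $0\prec T\preceq I$ arises from some $\Lambda\succeq0$.

A Gaussian message amounts to a decomposition
\begin{equation}\label{eq:mix}
\gamma_1=\sum_m\pi_m\gamma(\mu_m,T_m),\qquad\pi_m>0 .
\end{equation}
Each term is dominated by $\gamma_1$, so $T_m\succ0$. Given~\eqref{eq:mix}, the encoder draws $m$ with probability $\varphi_m(X')$, where $\varphi_m=\pi_m\gamma(\mu_m,T_m)/\gamma_1$. This function is continuous and positive, and it is at most $1$ everywhere. Its logarithm is quadratic with Hessian $I-T_m^{-1}$, so $T_m\preceq I$. By the entropy of a mixture we mean that of its weights.

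All our constructions leave a remainder, which the next lemma decomposes exactly.

\begin{lemma}[Remainder]\label{lem:rem}
Let $\nu$ be a probability measure on $\mathbb{R}^r$, let $v>0$, and suppose that $\int|x|^2\,d(\nu*\gamma_v)\leq rb$. Then $\nu*\gamma_v$ is a countable mixture of Gaussian laws with covariances at most $vI$, whose entropy is at most
\begin{equation*}
\frac r2\log\frac bv+r\log r+4r .
\end{equation*}
\end{lemma}

{\it Proof of Lemma~\ref{lem:rem}:}
Put $v_j=2^{-j}v$ and $\beta=r/(r+1)$. Let $[z]_j$ be a point nearest to $z$ in the lattice $(\sqrt{v_j}/r)\mathbb{Z}^r$, so that $|z-[z]_j|^2\leq v_j/(4r)$. Completing the square gives
\begin{align*}
\sup\frac{\gamma([z]_j,\beta v_{j+1}I)}{\gamma(z,v_{j+1}I)}
&=\beta^{-r/2}\exp\frac{|z-[z]_j|^2}{2(1-\beta)v_{j+1}}\\
&\leq\exp\Big(\frac12+\frac{r+1}{4r}\Big)\leq e .
\end{align*}
Subtract $e^{-1}$ times the numerator from the denominator, and convolve with $\gamma_{v_{j+1}}$. This yields a probability measure $\nu_{j,z}$ with
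\begin{multline*}
\gamma(z,v_jI)=e^{-1}\gamma\big([z]_j,(1+\beta)v_{j+1}I\big)\\
+(1-e^{-1})\,\nu_{j,z}*\gamma_{v_{j+1}} .
\end{multline*}
Average this identity over $z\sim\nu$ for $j=0$, apply it with $j=1$ to the last term, and continue. The unassigned mass tends to zero. We obtain a Gaussian mixture indexed by a level $j$ and a point of the $j$th lattice, with all covariances at most $vI$.

Level $j$ has probability $e^{-1}(1-e^{-1})^j$. The level therefore has mean $e-1$ and entropy below $1.8$. Let $rb_j$ be the second moment of the lattice point given the level. These points are the component means, so $\E b_j\leq b$. Note also that $b\geq v$.

A $\mathbb{Z}^r$-valued variable with second moment $ra$ has entropy at most $\frac r2\log(2\pi e(a+\frac1{12}))$. To see this, add a uniform vector on the unit cube and use the Gaussian maximum-entropy bound. By Jensen's inequality, the entropy of the lattice point given the level is at most
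\begin{multline*}
\frac r2\,\E\log\Big(2\pi e\,r^22^j\Big(\frac{b_j}{v}+\frac1{12}\Big)\Big)\\
\leq\frac r2\log\frac bv+r\log r+\frac r2\log\Big(2\pi e\cdot2^{e-1}\cdot\frac{13}{12}\Big).
\end{multline*}
The last term is below $2.1r$. Adding the entropy of the level proves the lemma. \hfill$\blacksquare$

{\it Proof of Lemma~\ref{lem:trigger}:}
(a) If $T_m=I$, then $\log\varphi_m$ is affine and bounded above, hence constant. Otherwise $\varphi_m$ tends to zero along every ray from the origin outside a proper subspace. Since $\sum_m\varphi_m=1$, the functions of the second kind have a constant sum. A ray that avoids the finitely many subspaces shows that this sum is zero. By positivity there are no such functions, so every $\varphi_m$ is constant.

(b) Some $m\neq0$ would have positive probability. By continuity, $\varphi_m\leq1-\varphi_0$ everywhere. At the origin this gives $\varphi_m(0)\leq0$, which contradicts positivity.

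(c) Let $T=(I+2\lambda U^\top U)^{-1}$. The term of~\eqref{eq:mix} for silence must be $\pi_0\gamma(0,T)$, with $\pi_0=q\sqrt{\det T}$. The ratio $\pi_0\gamma(0,T-vI)/\gamma_{1-v}$ is largest at the origin, where it tends to $q<1$ as $v\to0$. Choose $v\leq\delta$ so small that the ratio is at most $1$. Convolution with $\gamma_v$ gives $\gamma_1=\pi_0\gamma(0,T)+(1-\pi_0)\nu*\gamma_v$ for a probability measure $\nu$. Apply Lemma~\ref{lem:rem} to the last term. \hfill$\blacksquare$

{\it Proof of Theorem~\ref{thm:one}(a):}
The matrices $\Lambda_m$ exist because $0\prec T_m\preceq I$. The inequality $\varphi_m(\mu_m)\leq1$ reads
\begin{equation*}
\log(1/\pi_m)\geq\tfrac12\log\det T_m^{-1}+\tfrac12|\mu_m|^2 .
\end{equation*}
Taking second moments in~\eqref{eq:mix} gives $\E|\mu_m|^2=\E\Tr(I-T_m)$. Average over $m$ and use~\eqref{eq:white}. \hfill$\blacksquare$

{\it Proof of Theorem~\ref{thm:one}(b), first bound:}
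Choose $U$ so that $T$ is diagonal. Coordinates with $T_{jj}=1$ need not be encoded. For both bounds we may thus assume that the dimension is $r\geq1$ and that $T\prec I$. For the first bound we encode the coordinates separately. It suffices to write the scalar law $\gamma_1$ as a Gaussian mixture with variances at most $t\in(0,1)$ and entropy at most $\frac12\log(1/t)+1$.

Put $v=t/50$, $a=t-v$, $b=1-t$, $s=ab/(a+b)$ and $\Delta=2\sqrt s$. By Poisson summation, for every $y$,
\begin{equation*}
\sum_{j\in\mathbb Z}\Delta\gamma_s(j\Delta-y)\leq\sum_{l\in\mathbb Z}e^{-\pi^2l^2/2}\leq1.015 .
\end{equation*}
Similarly, since $b\geq s$,
\begin{equation*}
\vartheta:=\sum_j\Delta\gamma_b(j\Delta)=\sum_le^{-2\pi^2l^2b/\Delta^2}\in[1,1.015].
\end{equation*}
Define probabilities $p_j=\Delta\gamma_b(j\Delta)/\vartheta$. At fixed $\Delta$, the second series for $\vartheta$ decreases in $b$. Differentiating the first series therefore gives $\sum_jp_j(j\Delta)^2\leq b$. As $b/\Delta^2\leq1/(3.92\,t)$, we get
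\begin{equation*}
H(p)\leq\log\vartheta+\frac12\log\frac{2\pi eb}{\Delta^2}\leq\frac12\log\frac1t+0.76 .
\end{equation*}

The identity $\gamma_b(z)\gamma_a(x-z)=\gamma_{a+b}(x)\gamma_s(z-bx/(a+b))$ shows that $0.985\sum_jp_j\gamma(j\Delta,a)\leq\gamma_{1-v}$. After convolution with $\gamma_v$,
\begin{equation*}
\gamma_1=0.985\sum_jp_j\gamma(j\Delta,t)+0.015\,\nu*\gamma_v
\end{equation*}
for a probability measure $\nu$. The second moment of $\nu*\gamma_v$ is at most $1/0.015$. Lemma~\ref{lem:rem} decomposes it with entropy at most $\frac12\log(1/t)+8.1$. Since $H_2(0.015)<0.08$, the total entropy exceeds $\frac12\log(1/t)$ by at most $0.08+0.76+0.015\cdot8.1<1$. \hfill$\blacksquare$

{\it Proof of Theorem~\ref{thm:one}(b), second bound:}
Let $\kappa=1+r+i\geq2$. Let $t$ be the least eigenvalue of $T$, so that $t\geq e^{-2i}$. Put
\begin{equation*}
T_0=\Big(1-\frac1{2r}\Big)T,\qquad v=\frac{t}{4r}.
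\end{equation*}
Then $T_0+2vI\preceq T$ and $T_0^{-1}-I\succeq I/(2r)$.

\emph{Step 1: a continuous mixture with small density ratios.}
Take independent $\mu\sim\gamma(0,I-T_0)$, $Y\sim\gamma(0,T_0)$ and $Z\sim\mathcal N(0,1)$. Put $\beta=\mu^\top Y+Z$ and $\theta=(\mu,\beta)$, and let $\omega$ be the law of $\theta$. The sum $\mu+Y$ has law $\gamma_1$. Its conditional law $G_\theta$ given $\theta$ is Gaussian, with covariance at most $T_0$. The ratios $\ell_\theta=G_\theta/\gamma_1$ satisfy $\int\ell_\theta(x)\,d\omega(\theta)=1$.

Write $y=x-\mu$ and $s=1+\mu^\top T_0\mu$. Given $\mu$, we have $\beta\sim\mathcal N(0,s)$, and Bayes' rule gives
\begin{align*}
\log\ell_\theta(x)={}&\tfrac12\log\det T_0^{-1}+\tfrac12|\mu|^2-\tfrac12y^\top(T_0^{-1}-I)y\\
&+\mu^\top y-\tfrac12(\beta-\mu^\top y)^2+\tfrac12\log s+\frac{\beta^2}{2s}.
\end{align*}
The extra measurement $\beta$ is there to control the linear term $\mu^\top y$. Indeed, $z-\frac12(\beta-z)^2\leq\beta+\frac12$ for all $z$. Therefore
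\begin{equation}\label{eq:ratio}
\ell_\theta(x)\leq\exp\Big(\rho(\theta)-\frac{|x-\mu|^2}{4r}\Big),
\end{equation}
where
\begin{equation*}
\rho(\theta)=\tfrac12\Big(\log\det T_0^{-1}+|\mu|^2+1+\log s+\frac{\beta^2}{s}\Big)+\beta .
\end{equation*}
We have $\rho\geq0$ because $\int\ell_\theta\gamma_1=1$. Moreover,
\begin{gather*}
\log\det T_0^{-1}\leq2i+1,\qquad\E|\mu|^2\leq\Tr(I-T)+\tfrac12,\\
\E s=1+\Tr\big(T_0(I-T_0)\big)\leq\kappa .
\end{gather*}
Using also $g\leq i+r/2$, we obtain
\begin{equation}\label{eq:rho}
\bar\rho:=\E\rho\leq g+\tfrac74+\tfrac12\log\kappa\leq2\kappa .
\end{equation}

\emph{Step 2: a finite codebook.}
Set $\delta=1/(10\kappa^2)$ and $K=10^4\kappa^7$. Let $\mathcal C$ be a Poisson process with the finite intensity
\begin{equation*}
Ke^{\rho(\theta)}\mathbf 1\{\rho(\theta)\leq20\kappa^3\}\,d\omega(\theta).
\end{equation*}
Give the point $\theta$ the weight $a_\theta=e^{-\rho(\theta)}/K$, and put $f=\sum_{\theta\in\mathcal C}a_\theta\ell_\theta$.

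By~\eqref{eq:rho} and Markov's inequality, $\sum_{\mathcal C}a_\theta$ has mean at least $1-\delta$. The mean of $\sum_{\mathcal C}a_\theta\rho(\theta)$ is at most $\bar\rho$. Both variances are at most $1/K$, because $e^{-\rho}\leq1$ and $\rho^2e^{-\rho}\leq1$. By Chebyshev's inequality,
\begin{equation}\label{eq:good1}
\sum_{\mathcal C}a_\theta\geq1-2\delta,\qquad\sum_{\mathcal C}a_\theta\rho(\theta)\leq\bar\rho+1,
\end{equation}
except with probability at most $1/(K\delta^2)+1/K<1/4$.

Fix $x$. The terms of $f(x)$ lie in $[0,1/K]$, and $\E f(x)\leq1$. Hence $\E e^{uKf(x)}\leq\exp(K(e^u-1))$ for $u\geq0$. Taking $u=\log(1+\delta)$ gives $\Prob(f(x)>1+\delta)\leq e^{-K\delta^2/3}$.

We now use the Mecke equation~\cite[Theorem~4.1]{LP}. For nonnegative $\psi$, it equates $\E\sum_{\theta\in\mathcal C}\psi(\theta,\mathcal C)$ with the integral of $\E\psi(\theta,\mathcal C\cup\{\theta\})$ against the intensity. An added point raises $f(x)$ by at most $1/K\leq\delta$, so
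\begin{equation*}
\E\big[f(x)\mathbf 1\{f(x)>1+2\delta\}\big]\leq e^{-K\delta^2/3}\,\E f(x).
\end{equation*}
By~\eqref{eq:ratio}, $\int\E f(x)\,dx\leq e^{20\kappa^3}(4\pi r)^{r/2}$. Put $c=((1+v)/(2\pi v))^{r/2}$. Then
\begin{equation*}
c\,(4\pi r)^{r/2}\leq(16r^2/t)^{r/2}\leq e^{r\log(4r)+ri}\leq e^{\kappa^2}.
\end{equation*}
Since $K\delta^2=100\kappa^3$, the left side of
\begin{equation}\label{eq:good2}
c\int f(x)\mathbf 1\{f(x)>1+2\delta\}\,dx\leq\delta
\end{equation}
has mean at most $e^{-\kappa^3}\leq\delta/4$. Thus~\eqref{eq:good2} fails with probability at most $1/4$. Fix a codebook that satisfies both~\eqref{eq:good1} and~\eqref{eq:good2}.

\emph{Step 3: pointwise domination.}
For all $x$ and $y$ we have $\gamma_1(y)\gamma_v(x-y)\leq c\,\gamma_{1+v}(x)$. Split the following integral according to whether $f(y)\leq1+2\delta$, and use~\eqref{eq:good2}:
\begin{align*}
\sum_{\mathcal C}a_\theta(G_\theta*\gamma_v)(x)&=\int f(y)\gamma_1(y)\gamma_v(x-y)\,dy\\
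&\leq(1+3\delta)\,\gamma_{1+v}(x).
\end{align*}
Put $p_\theta=a_\theta/(1+3\delta)$ and convolve once more with $\gamma_v$. This gives
\begin{equation}\label{eq:final}
\gamma_{1+2v}=\sum_{\mathcal C}p_\theta\,G_\theta*\gamma_{2v}+\alpha\,\nu*\gamma_v
\end{equation}
for a probability measure $\nu$. By~\eqref{eq:good1}, $0\leq\alpha\leq5\delta=1/(2\kappa^2)$.

If $\alpha>0$, apply Lemma~\ref{lem:rem} to $\nu*\gamma_v$ with $b=2/\alpha$. All components of~\eqref{eq:final} are then Gaussian with covariance at most $T$. This remains true after rescaling space by $(1+2v)^{-1/2}$, which turns the left side into $\gamma_1$.

\emph{Step 4: entropy.}
By~\eqref{eq:good1},
\begin{equation*}
\sum_{\mathcal C}p_\theta\log(1/p_\theta)\leq\bar\rho+1+\log K+3\delta .
\end{equation*}
By Lemma~\ref{lem:rem}, the remainder contributes at most
\begin{equation*}
\Big(1+\frac r2\Big)\alpha\log\frac1\alpha+\alpha r\Big(i+\frac32\log r+5.1\Big).
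\end{equation*}
This is at most $\kappa\sqrt\alpha+4\alpha\kappa^2\leq3$. By~\eqref{eq:rho}, the total is at most $g+8\log\kappa+16$. \hfill$\blacksquare$

{\it Proof of Theorem~\ref{thm:loop}:}
Take a Gaussianity-preserving policy with finite rate and $J_N\leq J_N^0+ND$. By~\eqref{eq:xi}, the law of $\xi_k$ given $\Inf_{k-1}$ is Gaussian with covariance $P_k$. Apply Theorem~\ref{thm:one}(a) conditionally on $\Inf_{k-1}$. It gives random matrices $\Lambda_k$ with
\begin{equation*}
\Sigma_k=\Psi(P_k,\Lambda_k),\qquad H(m_k\mid\Inf_{k-1})\geq\E\,g(P_k,\Lambda_k).
\end{equation*}
Almost every realization of $(\Lambda_k)$ is a plan that generates the realized covariances. The mean of an integrable random vector in $\mathbb R^2$ lies in the convex hull of its values. The mean of~\eqref{eq:pair} is therefore a convex combination of pairs of plans. Its second coordinate is at most $D$ by~\eqref{eq:cost}, so $\Rate_N\geq\Gamma_N(D)$.

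Conversely, fix a plan. At time $k$, apply Theorem~\ref{thm:one}(b) with $\Lambda_k$ to the law of $\xi_k$ given $\Inf_{k-1}$, and use the certainty-equivalent input. By induction, all posteriors are Gaussian. By monotonicity of $\Psi$, their covariances never exceed the planned ones. By monotonicity of $i$ and $g$, the entropy $H(m_k\mid\Inf_{k-1})$ obeys~\eqref{eq:ach} with the planned values and with $n$ in place of $r$.

A convex combination of plans is implemented by letting the seed select one of them. Averaging~\eqref{eq:ach}, with $i\leq g$ and concavity of the logarithm, proves both upper bounds on $\Rate_N^*(D)$.

For~\eqref{eq:gap}, write $P_k=UU^\top$ and $\Sigma_k=UTU^\top$. Since $P_k\succeq\Pi$, the matrix $U^\top MU$ has at least $r_0$ eigenvalues that are not below $\mu_0$. Let $O$ be the orthogonal projector onto $r_0$ corresponding eigenvectors. Then
\begin{equation*}
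\Tr(I-T)\geq r_0-\Tr(OT)\geq r_0-\Tr(M\Sigma_k)/\mu_0 .
\end{equation*}
Insert this in~\eqref{eq:white}, and average over time and over plans. \hfill$\blacksquare$

{\it Proof of Theorem~\ref{thm:limit}(a):}
Take a Gaussianity-preserving policy with $\Rate_\infty\leq h+\eps$ and $J_\infty<\infty$. Choose $O\in\mathbb R^{d\times n}$ of full row rank with $OA=A_uO$, where $A_u$ carries exactly the eigenvalues of modulus above one. Then $\log|\det A_u|=h$. Write $X^u=OXO^\top$ for a matrix $X$, and define
\begin{equation*}
G=\sum_{j\geq1}A_u^{-j}\Pi^u(A_u^{-j})^\top .
\end{equation*}
The filter Riccati equation says that $\Pi=AFA^\top-F+W$. Hence $G=F^u+\sum_{j\geq1}A_u^{-j}W^u(A_u^{-j})^\top$, which is positive definite by controllability. Also $A_uGA_u^\top=G+\Pi^u$, so~\eqref{eq:pred} gives
\begin{equation}\label{eq:shift}
P_{k+1}^u+G=A_u(\Sigma_k^u+G)A_u^\top .
\end{equation}

Define
\begin{equation*}
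\mathcal P=\limsup_{N\to\infty}\frac1N\sum_{k=0}^{N-1}\E\Tr(G^{-1}P_k^u).
\end{equation*}
By observability, $x_k$ is a fixed linear function of $Q^{1/2}x_j$, $u_j$ and $w_j$ for $k\leq j<k+n$. Moreover, $R\succ0$ and $\E P_k\preceq\E[\xi_k\xi_k^\top]\preceq\E[x_kx_k^\top]$. Thus $\mathcal P\leq c_1(1+J_\infty)$ with $c_1$ independent of the policy. It remains to prove that
\begin{equation}\label{eq:explicit}
\mathcal P\geq2\eps\,e^{h/\eps-2}.
\end{equation}

Add to $O\xi_k$ an independent $\mathcal N(0,G)$ vector. The sum is conditionally Gaussian, with covariance $P_k^u+G$ before the message and $\Sigma_k^u+G$ after it. Let $e^{z_{k1}},\dots,e^{z_{kd}}$ be the eigenvalues of $(\Sigma_k^u+G)^{-1}(P_k^u+G)$. Theorem~\ref{thm:one}(a) and~\eqref{eq:white} show that $z_{kj}\geq0$ and
\begin{equation}\label{eq:step}
H(m_k\mid\Inf_{k-1})\geq\frac12\,\E\sum_j\big(z_{kj}+1-e^{-z_{kj}}\big).
\end{equation}

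We need two facts about these eigenvalues. First,
\begin{align}
\sum_j(e^{z_{kj}}-1)&=\Tr\big((\Sigma_k^u+G)^{-1}(P_k^u-\Sigma_k^u)\big)\nonumber\\
&\leq\Tr(G^{-1}P_k^u).\label{eq:expz}
\end{align}
Second, the log-determinants telescope by~\eqref{eq:shift}, so
\begin{equation}\label{eq:tele}
\sum_{k=0}^{N-1}\sum_jz_{kj}\geq2Nh-d\log\big(1+\Tr(G^{-1}P_N^u)\big).
\end{equation}
Since $\mathcal P<\infty$, we have $\E\Tr(G^{-1}P_N^u)=O(N)$. By Jensen's inequality, the last term of~\eqref{eq:tele} has mean $O(\log N)$.

For all $z,b\geq0$,
\begin{equation*}
1-e^{-z}\geq\frac z{1+z}\geq\frac{\min\{z,b\}}{1+b}\geq\frac{z-e^{-b}(e^z-1)}{1+b}.
\end{equation*}
Insert this in~\eqref{eq:step}, average over time, and use~\eqref{eq:expz} and~\eqref{eq:tele}. The result is
\begin{equation*}
h+\eps\geq h+\frac{h-e^{-b}\mathcal P/2}{1+b}.
\end{equation*}
The choice $b=h/\eps-2$ gives~\eqref{eq:explicit}. \hfill$\blacksquare$

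{\it Proof of Theorem~\ref{thm:limit}(b):}
Choose real coordinates in which $A$ is block diagonal and all eigenvalues of the block $A_l$, of size $d_l$, have the same modulus $a_l$. Let $O_l$ extract that block, and put $\Pi_l=O_l\Pi O_l^\top$. Fix $\delta>0$ and define the periods
\begin{equation*}
\tau_l=\Big\lceil\frac{(1+\delta)h}{\eps\log a_l}\Big\rceil\ \text{ if }a_l>1,\qquad
\tau_l=\lceil\eps^{-2}\rceil\ \text{ if }a_l=1 .
\end{equation*}
At each multiple of $\tau_l$, send the message of Theorem~\ref{thm:one}(b) for $\xi_k$ with $\Lambda=\eps O_l^\top O_l$. Messages due at the same time are generated one after another, each for the current posterior, and sent as one symbol. Nothing is sent for stable blocks. With the certainty-equivalent input, this defines a Gaussianity-preserving policy.

After its own message, block $l$ has covariance at most $I/\eps$, and messages for other blocks cannot increase its covariance. By the first bound in~\eqref{eq:ach}, each message for this block has conditional entropy at most
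\begin{equation*}
d_l+\frac12\log\det\Big(I+A_l^{\tau_l}(A_l^{\tau_l})^\top+\eps\sum_{j=0}^{\tau_l-1}A_l^j\Pi_l(A_l^j)^\top\Big).
\end{equation*}
If $a_l>1$, factor out $A_l^{\tau_l}$ on the left and its transpose on the right. The remaining matrix tends to $I$ as $\eps\to0$, so the bound is $d_l+\tau_ld_l\log a_l+o(1)$. If $a_l=1$, the powers of $A_l$ grow polynomially and the bound is $O(\log\tau_l)$. Dividing by the periods and summing gives
\begin{equation*}
\Rate_\infty\leq h+\sum_{l:\,a_l>1}\frac{d_l}{\tau_l}+o(\eps)\leq h+\frac{\eps}{1+\delta}+o(\eps).
\end{equation*}
This is at most $h+\eps$ for small $\eps$.

At all times, the covariance of an unstable block has norm at most $a_l^{2\tau_l}$ times a polynomial in $1/\eps$. The covariances of the other blocks are bounded by a polynomial in $1/\eps$. By~\eqref{eq:cost}, $\log J_\infty\leq2(1+\delta)h/\eps+O(\log(1/\eps))$. Since $\delta$ is arbitrary, (b) follows. \hfill$\blacksquare$

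{\it Proof of Theorem~\ref{thm:limit}(c):}
Here $h=n\log|a|$, $Q=Q_1I$ and $G=G_1I$, with positive scalars $Q_1$ and $G_1$ that do not depend on $n$. We have $J_\infty\geq Q_1G_1\mathcal P$. For $\eps\leq\frac12\log|a|$ and every $n$, inequality~\eqref{eq:explicit} gives
\begin{equation*}
J_n^*(n\eps)/n\geq2Q_1G_1\,\eps\,e^{\log|a|/\eps-2}.
\end{equation*}

For the upper bound, fix $\delta>0$. Use the policy of part (b) with a single block, $\Lambda=\eps I$ and period $\tau=\lceil(1+\delta)/(2\eps)\rceil$. Each message has $i\leq n(\tau\log|a|+o(1))$, where the $o(1)$ term tends to zero with $\eps$ and does not depend on $n$. Also $g\leq i+n/2$. At fixed $\eps$, the logarithmic term in the second bound of~\eqref{eq:ach} is $O(\log n)$. Hence
\begin{equation*}
\limsup_{n\to\infty}\frac{\Rate_\infty}{n}\leq\log|a|+\frac{1/2+o(1)}{\tau}<\log|a|+\eps
\end{equation*}
for small $\eps$. The cost per loop is $O(|a|^{2\tau}/\eps)$, uniformly in $n$. Its logarithm is therefore at most $(1+\delta+o(1))\log|a|/\eps$, and $\delta$ is arbitrary. \hfill$\blacksquare$

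\end{document}
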